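# Detecting Cascades with an Unreliable Map of the Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—An epidemic that raises one extra flag per infected node, hidden in Poisson noise, can be detected early by correlating flags along the edges of the network. We ask how well the network has to be known. We consider an Erdős–Rényi network with $n$ nodes and constant mean degree $d>1$. The detector holds only a map of it, with independent errors, precision $q$ and recall $r<1$. We show that the product $\kappa=dqr$ decides whether the map improves the detection exponent, and we compute the threshold $\kappa_c$ explicitly as a function of the noise level. If $\kappa\le\kappa_c$, no test has any power until $n^{1/2-o(1)}$ nodes are infected, which is the scale at which counting flags succeeds with no map. If $\kappa>\kappa_c$, an almost linear time algorithm detects the epidemic at size $n^\beta$ for some $\beta<1/2$, and for every $\beta>0$ if $\kappa\ge1$. For maps with no spurious edges, or with mean degree below one, we identify the optimal exponent in terms of the critical moment of a likelihood ratio on a tree.

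**Index Terms**—Epidemic detection, hypothesis testing, uncertain networks, phase transitions

## 1 Introduction

New malware may spread for some time before a signature for it exists. During this period, the only evidence consists of small anomalies, called *flags*, that healthy machines also produce. Meirom, Caramanis, Mannor, Orda and Shakkottai [1] introduced a minimal model of this situation. Every node raises flags as a Poisson process, and an infection adds exactly one more. They showed that an observer who knows the network can still detect the epidemic early, because the extra flags follow one another along its edges.

In practice, the network is reconstructed from sources such as address books and traffic logs. The resulting map misses some channels that malware can use and lists others that it cannot. We therefore ask: *how good must the map be before it is better than having no map?*

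On a sparse Erdős–Rényi network, the total flag count reveals the epidemic once about $\sqrt n$ nodes are infected. One might expect any constant fraction of the edges to reduce this exponent. We show that it need not. For maps with independent errors, the exponent improves if and only if
$$\text{mean degree}\times\text{precision}\times\text{recall}>\kappa_c,$$
where $\kappa_c\in(0,1)$ is an explicit function of the ratio between the flag rate and the infection rate.

For example, take mean degree 3 and equal rates, so that $\kappa_c\approx0.453$. A map with 90 percent recall and 15 percent precision leaves the exponent at $1/2$, even though its true edges form a giant component. A map with precision and recall both 58 percent brings the exponent down to zero.

Our analysis reduces the problem to the moments of a likelihood ratio on a Galton–Watson tree. The second moment obeys a differential equation with a conserved quantity, and this yields the formula for $\kappa_c$.

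## 2 Prior and Related Work

The closest work is [1]. For a fully known Erdős–Rényi graph with $d>2$, it proves detection while a vanishing fraction of the nodes is infected. It gives no impossibility results for the network problem, and it names robustness as a direction for further study. The snapshot version of epidemic detection is studied in [2], [3]. The algorithm of [3] uses only local knowledge of the graph, and its tolerance to errors in that knowledge is examined by simulation.

Other cascade inference problems use stronger signals. In [4], [5], the graph is known and infection changes a node's observations permanently. In [6], [7], the graph is unknown, but infection times are observed and the goal is to infer its structure. The effect of missing and spurious edges on source detection is surveyed in [8]. We know of no earlier sharp threshold on the quality of the map in the model of [1].

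Several of our tools come from elsewhere. The competition between a global count and a search for one exceptional location is familiar from sparse mixture detection [9], [10]. Likelihood ratio martingales on trees are used for planted paths in [11] and for correlated random graphs in [12]. Our lower bounds use a conditional second moment argument, as in [13]. The condition $\kappa\ge1$ has the form of the Kesten–Stigum condition [14], and the way we integrate our differential equation is classical in thermal explosion theory [15].

## 3 The Basic Model and Problem

Fix $d>1$, a *recall* $r\in(0,1)$, a *precision* $q\in(0,1]$ and a noise level $\rho>0$. Set
$$h=dr/q,\qquad \kappa=dqr=hq^2 .$$
These parameters are known and stay fixed as $n\to\infty$.

**Definition 1.** The *network* $G$ and the *map* $H$ are graphs on the same $n$ nodes. Independently for each pair of nodes $e$,
$$\mathbb P(e\in G)=\frac dn,\qquad \mathbb P(e\in H)=\frac hn,\qquad \mathbb P(e\in G\cap H)=\frac{dr}n .$$
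An edge is *true* if it lies in both graphs, *hidden* if it lies only in $G$, and *spurious* if it lies only in $H$.

Given $H$, the pairs belong to $G$ independently. The probability is $\pi^H_e=q$ for $e\in H$, and $\pi^H_e=d(1-r)/(n-h)$ otherwise.

**Definition 2.** Under *normal behavior*, denoted $\mathbb P_0$, the nodes raise flags as independent Poisson processes of rate $\rho$. Under an *epidemic*, denoted $\mathbb P_1$, a uniformly chosen source is in addition infected at an exponential time of mean one. The infection crosses each edge of $G$ after an independent exponential delay of mean one. Each node raises one extra flag at the instant it is infected.

In the notation of [1], $\rho=\mu/\lambda$, and time is scaled so that $\lambda=1$.

**The Testing Problem.** The detector sees $H$ and all flags in $[0,t]$, where
$$t=\frac{\beta\log n}{d-1},\qquad 0<\beta<1 .$$
Let $N(t)$ be the number of nodes infected by time $t$. If the source lies in the largest component of $G$, then $N(t)=n^{\beta+o(1)}$ with high probability (w.h.p.), by Lemma 10. Let $e_I$ be the false positive probability. Let $e_{II}$ be the false negative probability given that the source lies in the largest component.

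**Definition 3.** We call $\beta$ *detectable* if some sequence of tests has $e_I,e_{II}\to0$. We call $\beta$ *invisible* if the total variation distance between the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ tends to zero. The *detection exponent* $\beta^*$ is the infimum of the detectable values.

The source lies in the largest component with probability bounded away from zero, so an invisible $\beta$ is not detectable.

## 4 Algorithm and Meta-Theorem

**Intuition.** Each time the epidemic crosses a hidden edge, it reappears at an unpredictable place on the map. The detector therefore faces about $n^\beta$ local cascades, scattered among $n$ locations. Suppose that a local likelihood ratio exceeds $x$ with probability about $x^{-p}$ under normal behavior. Its largest value over the network is then about $n^{1/p}$. At the start of a local cascade, it exceeds $x$ with probability about $x^{1-p}$. Some local cascade should thus stand out once $\beta>1-1/p$. This improves on the global count only if $p<2$.

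**The Score.** Consider a rooted tree whose flags are observed until time $t\le\infty$. Set $X^v_0(a)=1$, and define
$$X^v_D(a)=\prod_{c\text{ child of }v}\Bigg[1-q+qe^{-(t-a)}+\frac q\rho\sum_{\substack{s\text{ flag at }c\\ a<s\le t}}e^{-(s-a)}X^c_{D-1}(s)\Bigg].\tag{1}$$

The *local model* is a Galton–Watson tree with root $o$ and Poisson$(h)$ offspring. Under $Q_0$, its non-root nodes raise independent Poisson flags of rate $\rho$. Under $Q_1$, the root is also infected at time 0, and each edge is true independently with probability $q$. The infection spreads along true edges and adds one flag at each non-root node it reaches.

Write $X_{D,t}=X^o_D(0)$. This is the likelihood ratio $dQ_1/dQ_0$ for the first $D$ generations and their flags in $(0,t]$. Indeed, the terms of each bracket in (1) correspond to $c$ remaining uninfected, or being infected at one of its flags. In particular, $X_{D,t}$ is a $Q_0$-martingale in each index. Define
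$$M_D(p)=\mathbb E_{Q_0}X_{D,\infty}^p,\qquad M(p)=\sup_D M_D(p),$$
and the *critical moment*
$$p^*=\sup\{p\in[1,2]:M(p)<\infty\}.$$

**Algorithm 1.** MapScan

> **Input:** The map $H$, the flags in $[0,t]$, a depth $D$, a threshold $\chi$.
> **Output:** EPIDEMIC or NORMAL
>
> 1. **For** each node $v$ whose radius-$D$ ball in $H$ is a tree, and each flag time $a$ at $v$, compute $X^v_D(a)$ on this ball.
> 2. **If** some score exceeds $\chi$, **return** EPIDEMIC. Otherwise **return** NORMAL.

We take $D=\lceil2\log\log n\rceil$ and $\chi=n^{1/p^*}\log^2n$. W.h.p. all degrees are at most $\log n$, so each ball has $n^{o(1)}$ nodes and the algorithm uses $n^{1+o(1)}$ arithmetic operations.

**Theorem 4.** *In the model of Section 3, the following hold.*

*(a) Every $\beta>1/2$ is detectable from the total flag count. If $1-1/p^*<\beta<1/2$, then MapScan has $e_I,e_{II}\to0$. Hence $\beta^*\le1-1/p^*$.*

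*(b) If $p^*=2$, every $\beta<1/2$ is invisible. More precisely, the total variation distance tends to zero for any observation times $t$ with $e^{(d-1)t}=o(\sqrt n/\log n)$.*

*(c) If $h<1$, every $\beta<1-1/p^*$ is invisible. Hence $\beta^*=1-1/p^*$.*

The theorem leaves us with the task of locating $p^*$, which we take up in the next two sections.

## 5 Maps with Missing and Spurious Edges

Let $A(U)=e^U-1-U$, and define
$$\kappa_c(\rho)=\max_{U>0}\ \frac{U^2}{A(U)+\sqrt{A(U)^2+U^2e^{2U}/(4\rho^2)}} .\tag{2}$$
The maximum is attained because the expression vanishes as $U\to0$ and as $U\to\infty$. Since $2A(U)>U^2$, we have $0<\kappa_c<1$.

**Proposition 5.** *We have $p^*=2$ if and only if $\kappa\le\kappa_c(\rho)$. If $\kappa\ge1$, then $p^*=1$.*

Combining this with Theorem 4 gives our main result.

**Theorem 6.** *For all $d>1$, $r\in(0,1)$, $q\in(0,1]$ and $\rho>0$:*

- *if $dqr\le\kappa_c(\rho)$, then $\beta^*=1/2$;*
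- *if $dqr>\kappa_c(\rho)$, then $\beta^*<1/2$;*
- *if $dqr\ge1$, then $\beta^*=0$.*

Some rounded values of (2) are listed below.

| $\rho$ | 0.1 | 1 | 3 | 10 |
|---|---|---|---|---|
| $\kappa_c(\rho)$ | 0.070 | 0.453 | 0.712 | 0.872 |

Expanding (2) gives $\kappa_c\sim2\rho/e$ as $\rho\to0$, and $1-\kappa_c\sim(3/16)^{1/3}\rho^{-2/3}$ as $\rho\to\infty$. At high noise, the exponent therefore falls from $1/2$ to $0$ within a window of width $O(\rho^{-2/3})$ in $\kappa$.

## 6 Maps with Only Missing Edges

When $q=1$, the map is a random sample of the edges, and $\kappa=h=dr$. Theorems 4 and 6 then determine $\beta^*$ for every $r$. The following bounds describe the intermediate regime.

**Proposition 7.** *Let $h<1$ and $I=h-1-\log h$. Then*
$$p^*-1\ge\min\Big\{1,\frac{I}{\log(1+q^2/(2\rho))}\Big\}.$$
*If also $q=1$ and $\rho<1/e$, then $p^*-1\le I/\log(1/(e\rho))$.*

**Corollary 8.** *Let $q=1$. Then $\beta^*=1-1/p^*$. This exponent equals $1/2$ for $dr\le\kappa_c$, lies strictly between $0$ and $1/2$ for $\kappa_c<dr<1$, and equals $0$ for $dr\ge1$. For fixed $dr<1$,*
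$$\beta^*\sim\frac{dr-1-\log(dr)}{\log(1/\rho)}\qquad\text{as }\rho\to0 .$$

Thus a random fraction $1/d$ of the edges suffices for exponent zero, for every $d>1$ and every noise level. A detector that knows all of $G$ can discard edges, so it also achieves exponent zero.

## 7 Proof Details

We repeatedly use the multivariate Mecke formula [16]. It states that the expected sum of a nonnegative function over ordered $k$-tuples of distinct points of a Poisson process equals the integral of its expectation against the $k$-fold intensity, with those $k$ points added to the process.

### 7.1 The Critical Moment

In this subsection and the next, $t=\infty$ and the noise is defined on all of $\mathbb R$. Let $Y_D(a)$ denote one bracket in (1). Since the number of children is Poisson,
$$M_D(p)=\exp\big(h(\mathbb E_{Q_0}Y_D(0)^p-1)\big).\tag{3}$$

**Lemma 9.** $M(p^*)<\infty$.

*Proof.* The $p$-th power of a sum of nonnegative terms is at least the sum of their $p$-th powers. Hence $\mathbb E_{Q_0}Y_D(0)^p\ge q^p\rho^{1-p}M_{D-1}(p)/p$. If $M(p)<\infty$, letting $D\to\infty$ in (3) gives
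$$\log M(p)\ge h\Big(\frac{q^p\rho^{1-p}}pM(p)-1\Big).\tag{4}$$
The coefficient of $M(p)$ is bounded away from zero for $p\in[1,2]$. So all finite values of $M(p)$ on this interval are bounded by one constant. If $p^*>1$, Fatou's lemma as $p\uparrow p^*$ gives the same bound for each $M_D(p^*)$. Finally, $M(1)=1$. □

*Proof of Proposition 7.* Let $W=1-q+(q/\rho)\sum_se^{-s}$, where $s$ ranges over the positive flag times of one child. Then $\mathbb EW=1$ and $\mathbb EW^2=1+q^2/(2\rho)$. Jensen's inequality gives
$$Y_D(0)^p\le W^{p-1}\Big(1-q+\frac q\rho\sum_se^{-s}X^c_{D-1}(s)^p\Big).$$
The scores $X^c_{D-1}(\cdot)$ do not depend on the flags at $c$, and $M_{D-1}(p)\ge1$. Using Hölder's inequality as well, we get
$$\mathbb E_{Q_0}Y_D(0)^p\le M_{D-1}(p)\,\mathbb EW^p\le M_{D-1}(p)\big(1+q^2/(2\rho)\big)^{p-1}.$$
Suppose the last factor is at most $e^I=e^{h-1}/h$. Then (3) and induction give $M_D(p)\le e^{1-h}$ for all $D$. This proves the lower bound.

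For the upper bound, put $\theta=\rho^{1-p}/p$ with $p=p^*$. The maximum of $\log M-h\theta M$ over $M>0$ is $-\log(h\theta)-1$, so (4) forces $\log\theta\le I$. Since $\log p\le p-1$, we obtain $(p-1)\log(1/(e\rho))\le I$. □

*Proof of Proposition 5, second assertion.* Let $g_j\le1$ be the density of a sum of $j$ unit exponentials. Under $Q_1$, a node at depth $j$ has an extra flag with density $q^jg_j$. Put $c=1/(1+2\rho)$. Let $\xi$ be the sum of $cq^jg_j(s)$ over all flags $s>0$ at nodes of depths $j=1,\dots,D$.

Conditionally on the tree, the variational inequality for relative entropy gives
$$\mathbb E_{Q_1}\log X_{D,\infty}\ge\mathbb E_{Q_1}\xi-\log\mathbb E_{Q_0}e^\xi .$$
Since $e^x-1-x\le x^2$ on $[0,1]$, a node at depth $j$ contributes at least $(c-\rho c^2)q^{2j}\|g_j\|_2^2$ to the right side. Averaging over the tree,
$$\mathbb E_{Q_1}\log X_{D,\infty}\ge\frac c2\sum_{j=1}^D\kappa^j\|g_j\|_2^2 .$$
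Here $\|g_j\|_2^2=\binom{2j-2}{j-1}2^{1-2j}\asymp j^{-1/2}$, so the sum diverges when $\kappa\ge1$. For every $p>1$,
$$M_D(p)=\mathbb E_{Q_1}X_{D,\infty}^{p-1}\ge\exp\big((p-1)\mathbb E_{Q_1}\log X_{D,\infty}\big)\to\infty .\qquad\square$$

### 7.2 The Second Moment

Let $F_D(y)=\mathbb E_{Q_0}[X^o_D(0)X^o_D(y)]$. Let $K(y)=e^{-|y|}/2$, the density of the difference of two independent unit exponentials. Separating distinct flags from repeated flags in the product $Y_D(0)Y_D(y)$ gives
$$\mathbb E_{Q_0}[Y_D(0)Y_D(y)]=1+q^2\big[K*(F_{D-1}-1)(y)+\rho^{-1}F_{D-1}(0)K(y)\big].$$
Consequently $F_0=1$ and
$$\log F_D=\kappa\,K*(F_{D-1}-1)+\frac\kappa\rho F_{D-1}(0)\,K.\tag{5}$$
The map enters this recursion only through $\kappa$. The recursion is monotone, so $F_D$ increases to a limit $F$, and $F(0)=M(2)$.

*Proof of Proposition 5, first assertion.* By Lemma 9, $p^*=2$ if and only if $M(2)<\infty$. Put $V(u)=u^2-2\kappa A(u)$. Solving a quadratic inequality in $\kappa$ shows that $\kappa\le\kappa_c$ if and only if
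$$V(U)\ge\frac{\kappa^2e^{2U}}{4\rho^2}\quad\text{for some }U>0.\tag{6}$$
We use the fact that $K-K''=\delta_0$.

Suppose $M(2)<\infty$. The martingale $X^o_D(0)$ converges in $L^2$, so by stationarity $F_D\to F$ uniformly. By induction in (5), each $F_D$ is continuous, even, and tends to 1 at infinity. Thus $u=\log F$ is continuous, even, tends to 0, and satisfies
$$u=\kappa K*(e^u-1)+\frac\kappa\rho e^{U}K,\qquad U=u(0)>0 .$$
It follows that $u''=u-\kappa(e^u-1)=V'(u)/2$ on $(0,\infty)$, and that $u'(0+)=-\kappa e^U/(2\rho)$. The quantity $(u')^2-V(u)$ is therefore constant on $(0,\infty)$. Since $u\to0$ and $u''$ is bounded, $u'\to0$, and the constant is zero. Evaluating at $0+$ gives (6), with equality.

Conversely, suppose (6) holds. The ratio $V(u)/u^2$ is decreasing, so it lies between two positive constants on $(0,U]$. The solution of $w'=-\sqrt{V(w)}$ with $w(0)=U$ is therefore positive on $[0,\infty)$ and decays exponentially. Its even extension satisfies
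$$w-w''=\kappa(e^w-1)+2\sqrt{V(U)}\,\delta_0 .$$
Convolving with $K$ and using (6),
$$w\ge\kappa K*(e^w-1)+\frac\kappa\rho e^{w(0)}K .$$
Induction in (5) gives $F_D\le e^w$ for all $D$, so $M(2)<\infty$. □

We record what will be needed later:
$$p^*=2\ \Longrightarrow\ \kappa<1,\quad F\text{ is bounded},\quad F(y)\to1\text{ as }|y|\to\infty.\tag{7}$$

### 7.3 The Algorithm

We first collect standard facts about sparse random graphs. In the *tree approximation*, the source is the root. Each node has independent Poisson numbers of children along true, hidden and spurious edges, with means $dr$, $d-dr$ and $h-dr$.

**Lemma 10.** *Fix $\beta\in(0,1)$ and $\delta\in(0,\beta)$, and let $t$ and $D$ be as in Sections 3 and 4.*

*(a) For all $s\ge0$, $\mathbb E_1N(s)\le\frac d{d-1}e^{(d-1)s}$.*

*(b) Given that the source lies in the largest component, $N(t)\ge n^{\beta-\delta}$ w.h.p.*

*(c) Let $\beta<1/2$. The epidemic up to time $t$, together with its $(D+1)$-neighborhood in $G\cup H$, can be coupled to agree w.h.p. with the tree approximation. Given that the source lies in the largest component, w.h.p. at least $n^{\beta-\delta}$ nodes are infected across hidden edges by time $t-D$.*

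*(d) Uniformly over radii, including infinity, and over rooted trees $\tau$ with at most $n^{1/3}$ nodes, the probability that a given ball in $H$ is isomorphic to $\tau$ is at most $1+o(1)$ times the corresponding probability in the local model.*

*Proof.* Counting paths gives $\mathbb E_1N(s)\le1+\int_0^s\sum_{j\ge1}d^jg_j(x)\,dx$. The integrand equals $de^{(d-1)x}$, which proves (a).

In the tree approximation, the running clocks form a Markov branching process with Poisson$(d)$ offspring. Their number, divided by $e^{(d-1)s}$, converges almost surely to a limit that is positive on survival [17, Ch. III]. By the law of large numbers, the same holds for the number of infections and for the number of infections across hidden edges. If $\zeta$ is the survival probability, then w.h.p. the largest component of $G$ has $(\zeta+o(1))n$ nodes and all others have $O(\log n)$ nodes [18, Ch. 2].

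For $\beta<1/2$, the exploration in (c) visits at most $n^{\beta+o(1)}=o(\sqrt n)$ nodes w.h.p. The birthday bound and the Poisson approximation give the coupling. Survival then w.h.p. places the source in the largest component. Both events have probability $\zeta+o(1)$, so they agree w.h.p. This proves (c), and (b) for $\beta<1/2$.

For general $\beta$, keep only edges to undiscovered nodes. While at most $\eta n$ nodes are discovered, each newly infected node has at least $(1-\eta)n$ candidates. Up to time $t$, the epidemic therefore contains w.h.p. a copy of the tree process with mean degree $(1-\eta)d$. Letting $\eta\downarrow0$ proves (b).

For (d), let $\tau$ have $k$ nodes, of which $i$ lie at depth less than the radius. The probability in question is at most
$$\frac{h^{k-1}(1-h/n)^{i(n-k)}}{|\mathrm{Aut}\,\tau|}\le e^{hk^2/n}\,\frac{h^{k-1}e^{-hi}}{|\mathrm{Aut}\,\tau|},$$
and the last fraction is the probability in the local model. □

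An infinite moment guarantees a heavy tail only along some sequence of scales. The next lemma provides it at the scale we need.

**Lemma 11.** *If $p^*<2$, then for every $\delta>0$ and all large $n$,*
$$\inf_{\theta\ge D}Q_1(X_{D,\theta}>\chi)\ge n^{-(1-1/p^*)-\delta}.$$

*Proof.* Fix $p\in(p^*,2]$. Call an event *local* if it depends on finitely many generations and on flags in a bounded interval $(0,\theta_0]$.

Suppose that $Q_1(\mathcal A)^p\le B\,Q_0(\mathcal A)^{p-1}$ for some constant $B$ and all local $\mathcal A$. Taking $\mathcal A=\{X_{D',\theta}>x\}$ would give $Q_0(\mathcal A)\le Bx^{-p}$ for all finite $D',\theta$. Then $M(p')$ would be finite for all $p'<p$, a contradiction. Hence there are local events $\mathcal A$ for which, with $a_i=Q_i(\mathcal A)$, the ratio $z=a_1/a_0$ is arbitrarily large and $a_1\ge z^{1-p}$. Fix such an event.

For $k\ge2$, let $j=\lceil\log_2k\rceil$. Let $\Gamma$ consist of the first $k$ leaves of the complete binary tree of depth $j$, together with their ancestors. It has at most $4k$ nodes. Define $\mathcal A_k$ by two requirements:

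- The first $j$ generations form a copy of $\Gamma$.
- One can choose a flag at each non-root node of $\Gamma$, within one time unit after the time chosen at its parent, so that $\mathcal A$ occurs below every leaf of $\Gamma$. The root has time 0, and time below a leaf is measured from its chosen flag.

Under $Q_0$, the expected number of valid choices gives $Q_0(\mathcal A_k)\le(Ca_0)^k$, with $C=\max(1,\rho)^4$. Under $Q_1$, it suffices that the shape is correct, that every edge of $\Gamma$ is true with delay at most one, and that $\mathcal A$ occurs below each leaf from its infection time. Hence
$$Q_1(\mathcal A_k)\ge(ca_1)^k,\qquad c=\big(q(1-e^{-1})e^{-h}\min(h,h^2/2)\big)^4 .$$
Neither constant depends on $\mathcal A$.

Take $z>C/c$ and $k=\lceil\log(2\chi)/\log(cz/C)\rceil=O(\log n)$. The depth and duration of $\mathcal A_k$ are $\log_2k+O(1)\le D$. Since $X_{D,\theta}$ is a likelihood ratio, for $\theta\ge D$ we have
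$$Q_1(X_{D,\theta}>\chi)\ge Q_1(\mathcal A_k)-\chi Q_0(\mathcal A_k)\ge\tfrac12(cz^{1-p})^k=\chi^{-\gamma-o(1)},$$
where
$$\gamma=\frac{(p-1)\log z+\log(1/c)}{\log(cz/C)} .$$
Choosing $p$ close to $p^*$ and then $z$ large makes $\gamma$ arbitrarily close to $p^*-1$. □

*Proof of Theorem 4(a).* For $\beta>1/2$, declare an epidemic if the total count exceeds $n\rho t+\sqrt n\log n$. The noise has standard deviation $O(\sqrt{n\log n})$, so Lemma 10(b) shows that both errors vanish.

Now let $1-1/p^*<\beta<1/2$. Under $\mathbb P_0$, w.h.p. all balls of radius $D$ have at most $n^{1/3}$ nodes. By Lemmas 9 and 10(d), the expected number of scores above $\chi$ on such balls is at most
$$(1+o(1))\,n\rho t\,M(p^*)\chi^{-p^*}\to0 .$$

Under $\mathbb P_1$, use the coupling of Lemma 10(c). List the nodes infected across hidden edges in order of infection. In the tree approximation, their $H$-components are disjoint. Each component, with time measured from the infection of its root, has law $Q_1$ independently of that infection time and of the earlier components.

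Each root infected by time $t-D$ thus triggers an alarm with conditional probability at least $n^{-(1-1/p^*)-\delta}$, by Lemma 11. If the source lies in the largest component, there are w.h.p. at least $n^{\beta-\delta}$ such roots. Taking $2\delta<\beta-(1-1/p^*)$ gives $e_{II}\to0$. □

### 7.4 Two Lemmas for the Lower Bounds

A *history* $\omega$ lists the nodes infected in $[0,t]$, their infection times $T_v$, and who infected whom. Suppose that pairs are edges of $G$ independently, with probabilities $\pi=(\pi_e)$. Let $\ell_e$ be the amount of time in $[0,t]$ during which exactly one endpoint of $e$ is infected. Set
$$\phi_e=\begin{cases}\pi_e\,e^{-\ell_e}&\text{if the infection is transmitted along }e,\\ 1-\pi_e+\pi_e\,e^{-\ell_e}&\text{otherwise.}\end{cases}$$
With $G$ averaged out, a history that starts at time $T_0$ has density
$$f_\pi(\omega)=n^{-1}e^{-T_0}\prod_e\phi_e.\tag{8}$$
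The empty history has mass $e^{-t}$. Note that $f_\pi$ is affine in each $\pi_e$.

Fix an integer $N$ with $Ne^{-(d-1)t}\to\infty$, and put $\varepsilon=2dN/n$. Let $\Omega$ be the set of histories with at most $N$ infections. By Lemma 10(a), $\mathbb P_1(\Omega)\to1$.

Given a set $\Phi$ of pairs, call an infected node an *entry* if it is the source or is infected along a pair outside $\Phi$. A *record* on a node set $B$ specifies which nodes of $B$ are infected, and when. For each of them, it either declares an entry or names an infector in $B$ joined to it by a pair of $\Phi$.

**Lemma 12.** *Suppose $\pi_e\le2d/n$ for all $e\notin\Phi$. Fix a record on $B$ with $k$ entries. The integral of $f_\pi$ over all its completions to a history in $\Omega$ is at most*
$$\varepsilon^k\prod_{e\in\Phi,\ e\subseteq B}\phi_e .$$

*Proof.* A transmitting factor in (8) equals the non-transmitting factor times the hazard
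$$\frac{\pi_ee^{-\ell_e}}{1-\pi_e+\pi_ee^{-\ell_e}}\le\pi_e .$$
Assign each pair with $\ell_e>0$ to the endpoint that is infected later or never.

Among the pairs assigned to $B$, keep the factors of those that belong to $\Phi$ and lie inside $B$. Bound the non-transmitting part of each other one by 1. This leaves one hazard for each entry other than the source, and its sum over the possible infectors is at most $\varepsilon$. An entry that is the source contributes $1/n\le\varepsilon$.

Now consider a modified process in which the nodes of $B$ follow the record, and all other nodes are infected with their usual hazards. In particular, each of those nodes has hazard $1/n$ while nobody is infected. The remaining factors of (8) are at most the density of this process, so they integrate to at most 1. □

Let $\mathcal E\subseteq\Omega$ be a set of histories, possibly depending on $H$. By the Mecke formula, the measure $\mathbb P_1(\text{data}\in\cdot\,,\ \omega\in\mathcal E)$ has density
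$$L=\sum_{\omega'}\rho^{-|\omega'|}f_{\pi^H}(\omega')\tag{9}$$
with respect to $\mathbb P_0$. The sum is over the histories in $\mathcal E$ whose infections all occur at observed flags, and $|\omega'|$ is the number of infections.

**Lemma 13.** *Suppose $\mathbb P_1(\mathcal E)\to1$. Suppose also that, for some $\sigma$-field $\mathcal G$ containing the event $\mathcal E$, we have $\mathbb E_1[L\mid\mathcal G]\le1+o_{\mathbb P_1}(1)$ on $\mathcal E$. Then the total variation distance tends to zero.*

*Proof.* Choose $\delta_n\to0$ so that the event $\mathcal E'=\mathcal E\cap\{\mathbb E_1[L\mid\mathcal G]\le1+\delta_n\}$ has probability tending to 1. Let $L'\le L$ be the density of $\mathbb P_1(\text{data}\in\cdot\,,\ \mathcal E')$. Then $\mathbb E_0L'\to1$, and
$$\mathbb E_0(L')^2\le\mathbb E_0[L'L]=\mathbb E_1[L;\mathcal E']\le1+\delta_n .$$
Thus $\mathbb E_0(L'-1)^2\to0$, which proves the claim. □

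### 7.5 Invisibility Below the Threshold

We prove Theorem 4(b). The map may have a giant component, so we condition only on the part of it that the epidemic actually used. Choose $N=o(\sqrt n/\log n)$ and $\mathcal E=\Omega$. Let $\Phi$ be the forest of edges of $H$ that transmit in the true history $\omega$, and let $\mathcal G=\sigma(\omega,\Phi)$.

**Step 1: Averaging over the rest of the map.** By (8), the indicators of $e\in H$ remain independent given $\mathcal G$. For large $n$, a non-transmitting pair belongs to $H$ with conditional probability at most $h/n$, because its factor decreases in $\pi_e$. Hence $\bar\pi_e=\mathbb E_1[\pi^H_e\mid\mathcal G]$ equals $q$ on $\Phi$. Outside $\Phi$ it satisfies
$$\bar\pi_e\le\frac{hq}n+\frac{d(1-r)}{n-h}\le\frac{2d}n .$$

Each history $\omega'$ in (9) uses the epidemic flags at some set $S$ of nodes, and noise flags elsewhere. Averaging over the noise and over $H$ gives
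$$\mathbb E_1[L\mid\mathcal G]=\sum_S\rho^{-|S|}\int f_{\bar\pi}(\omega').$$
Here $S$ ranges over sets of nodes infected in $\omega$. The integral is over $\omega'\in\Omega$, with its infection times fixed at $T'_v=T_v$ for $v\in S$.

In $\omega'$, trace each node of $S$ back along $\Phi$ to an entry, and group the nodes of $S$ by their entries. The traced paths form disjoint subtrees of $\Phi$. Applying Lemma 12 to their union gives
$$\mathbb E_1[L\mid\mathcal G]\le\prod_x(1+\varepsilon\Lambda_x)\le\exp\Big(\varepsilon\sum_x\Lambda_x\Big),\tag{10}$$
where $x$ ranges over the nodes infected in $\omega$, and
$$\Lambda_x=\sum_{S\ne\emptyset}\rho^{-|S|}\int\prod_{e\in\sigma}qe^{-\ell'_e}\prod_{v\in\sigma\setminus S}dT'_v .$$
In this formula, $S$ lies in the $\Phi$-component of $x$, and $\sigma$ is the smallest subtree containing $S\cup\{x\}$. The times $T'$ lie in $[0,t]$, increase away from $x$, and agree with $T$ on $S$. The $\ell'_e$ are their increments.

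**Step 2: Averaging over the true history.** Fix a labeled tree $\sigma$ with $k$ nodes, and a node $v_0$ of it. Consider the event that $\omega\in\Omega$, $\sigma\subseteq\Phi$, and $v_0$ is the first infected node of $\sigma$. On this event, the times $(T_v)_{v\in\sigma}$ increase away from $v_0$ and have density at most
$$(h/n)^{k-1}\,\varepsilon\prod_{e\in\sigma}qe^{-\ell_e}.$$
To see this, condition on $\sigma\subseteq H$. Then apply Lemma 12 with $\sigma$ as the distinguished set of pairs, with $\pi=q$ on $\sigma$ and $\pi=d/n$ elsewhere. It follows that
$$\mathbb E_1\Big[\sum_x\Lambda_x;\Omega\Big]\le\varepsilon\sum_{\sigma,v_0,x,S}\rho^{-|S|}\Big(\frac\kappa n\Big)^{k-1}\int\prod_{e\in\sigma}e^{-\ell_e-\ell'_e}.\tag{11}$$
The integral is now over both sets of times. Summing over labels gives at most a factor $n$ for $v_0$ and leaves a factor $\kappa$ for each edge, with the usual factorials for unordered children.

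**Step 3: The side branches.** Let $v_0,\dots,v_j=x$ be the path from $v_0$ to $x$ in $\sigma$, and put $y_i=T_{v_i}-T'_{v_i}$. On the branches hanging from $v_i$, both sets of times increase away from $v_i$, and every leaf lies in $S$. Drop the constraint that the times on these branches are at most $t$.

Let $W_D(y)$ be the total weight of the configurations of branches of depth at most $D$, including the empty configuration, when $y_i=y$. A child in $S$ has one common time in both histories, and contributes $\kappa\rho^{-1}K(y)W_{D-1}(0)$. A child outside $S$ has two separate times and must have descendants, so it contributes $\kappa K*(W_{D-1}-1)(y)$.

Summing over unordered sets of children exponentiates the sum of these contributions. Thus $W_D$ satisfies (5), with $W_0=1$. The branches at $v_i$ therefore have total weight at most $F(y_i)$.

**Step 4: The path.** The two histories traverse the path in opposite directions. So $y_i-y_{i-1}=\ell_e+\ell'_e>0$ for $e=v_{i-1}v_i$, and at most one node of the path belongs to $S$.

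If none does, we integrate over $T_x,T'_x\in[0,t]$ and the $2j$ increments. If $v_i\in S$, we integrate over its common time in $[0,t]$ and the $2j$ increments. In both cases, the exponential weights make $(y_i)$ a walk whose steps are independent sums of two unit exponentials, with its value prescribed at one index.

By (7), we can choose $\eta>0$ with $\kappa(1+\eta)<1$, and then $R$ with $F\le1+\eta$ outside $[-R,R]$. On either side of the prescribed index, the walk is monotone. The probability that it has more than $m$ points in $[-R,R]$ on that side is at most $(2R)^{2m}/(2m)!$. Since $F$ is bounded,
$$\mathbb E\prod_{i=0}^jF(y_i)\le C(1+\eta)^j,$$
where $C$ does not depend on $j$, on the prescribed index, or on the prescribed value.

Substituting into (11),
$$\varepsilon\,\mathbb E_1\Big[\sum_x\Lambda_x;\Omega\Big]\le Cn\varepsilon^2\sum_{j\ge0}\big(\kappa(1+\eta)\big)^j\Big(t^2+\frac{(j+1)t}\rho\Big)=O\Big(\frac{N^2\log^2n}n\Big)\to0 .$$
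Markov's inequality, (10) and Lemma 13 complete the proof. □

### 7.6 Maps of Mean Degree Below One

We prove Theorem 4(c). Let $p=p^*$, and take $N=\lceil n^{\beta'}\rceil$ with $\beta<\beta'<1-1/p\le1/2$. Here we set $\Phi=H$.

Call a component of $H$ *good* if it is a tree with at most $\log^2n$ nodes. Since $h<1$, the expected number of cycles is bounded, and w.h.p. all components have $O(\log n)$ nodes [18, Ch. 2]. So w.h.p. at most $\log^3n$ nodes lie outside good components.

Let $\mathcal E$ consist of the histories in $\Omega$ in which every entry falls in a good component with no previously infected node. While at most $N$ nodes are infected, each node becomes an entry at rate at most $\varepsilon$. Hence
$$\mathbb P_1(\Omega\setminus\mathcal E)\le o(1)+\varepsilon t(\log^3n+N\log^2n)\to0 .$$

Let $B$ be the union of the components that contain infected nodes. Let $\mathcal G$ be generated by $H$, $\omega$ and all flags in $B$. For a good component $\mathcal C$, define
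$$Z_{\mathcal C}=\rho^{-1}\sum_{x\in\mathcal C}\ \sum_{\substack{a\text{ flag at }x\\ 0\le a\le t}}X^x(a),$$
where $X^x(a)$ is the score (1) on all of $\mathcal C$, rooted at $x$. Expanding (1) shows that $Z_{\mathcal C}$ is a sum over the one-entry records on $\mathcal C$ that are supported on flags. A record with $m$ infections has weight $\rho^{-m}\prod_e\phi_e$, the product being over the edges of $\mathcal C$.

The flags outside $B$ are pure noise. Averaging (9) over them and applying Lemma 12 gives, on $\mathcal E$,
$$\mathbb E_1[L\mid\mathcal G]\le\prod_{\mathcal C\subseteq B}(1+\varepsilon Z_{\mathcal C})\le\exp\Big(\sum_{\mathcal C\subseteq B}\varepsilon Z_{\mathcal C}\Big).\tag{12}$$

Next, apply Lemma 12 to a single good component. Given $H$, the law of its flags on the event $\mathcal E\cap\{\mathcal C\subseteq B\}$ has density at most $\varepsilon Z_{\mathcal C}$ with respect to $\mathbb P_0$. Since $0<p-1\le1$,
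$$\mathbb E_1\Big[\Big(\sum_{\mathcal C\subseteq B}\varepsilon Z_{\mathcal C}\Big)^{p-1};\mathcal E\Big]\le\mathbb E_1\Big[\sum_{\mathcal C\subseteq B}(\varepsilon Z_{\mathcal C})^{p-1};\mathcal E\Big]\le\varepsilon^p\,\mathbb E_0\sum_{\mathcal C\text{ good}}Z_{\mathcal C}^p.\tag{13}$$

Let $m_x$ be the $p$-th moment of $X^x(0)$ under normal behavior, given $H$ and with $t=\infty$. By the martingale property and stationarity, $m_x$ bounds the conditional $p$-th moment of each $X^x(a)$. These scores do not depend on the flags at $x$. With $\nu$ a Poisson$(\rho t)$ variable, Hölder's inequality gives
$$\mathbb E_0[Z_{\mathcal C}^p\mid H]\le|\mathcal C|^{p-1}\,\mathbb E(\nu/\rho)^p\sum_{x\in\mathcal C}m_x .$$
By Lemma 10(d), the expected sum of $m_x$ over the nodes of good components is at most $(1+o(1))nM(p)$. By Lemma 9, $M(p)$ is finite. The right side of (13) is therefore at most
$$\varepsilon^pn^{1+o(1)}=n^{1-p+p\beta'+o(1)}\to0 .$$
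Thus the exponent in (12) tends to zero in probability, and Lemma 13 applies. □

## 8 Conclusion

On a sparse Erdős–Rényi network, a map with independent errors improves the detection exponent exactly when the product of mean degree, precision and recall exceeds the constant (2). Missing and spurious edges enter this criterion symmetrically. Below the threshold, no algorithm has a better exponent than the global flag count. Once the product reaches one, the exponent is zero, as it is with a perfect map.

One part of the picture remains open. If the map has spurious edges, $h\ge1$ and $\kappa_c<\kappa<1$, we have proved $\beta^*\le1-1/p^*<1/2$, but not a matching lower bound. Networks with hubs, and maps whose errors are chosen by an adversary, are also natural next cases.
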